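\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{midef}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\bm{s}}
\newcommand{\be}{\bm{e}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bD}{\bm{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\begin{flushleft}
{\Large\bfseries A short proof of the posterior characterization for
neutral to the right priors with multiple samples}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{flushleft}

\section*{Abstract}
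Survival times from several related groups can be modelled with neutral to the
right priors driven by a vector of completely random measures. Riva Palacio and
Leisen characterized the posterior distribution of this vector, in any
dimension, given right-censored data. We give a short and elementary proof of
their theorem. A censored observation shifts the argument of the Laplace
functional, and an exact observation is obtained by differentiating in the
censoring time. A single application of the product rule then handles new and
tied times together. The proof uses no shrinking neighbourhoods, no
combinatorial expansions and no Poisson or Palm calculus. It works under weaker
hypotheses and also gives the likelihood of the data.

\section{Introduction}

Survival data often come from $d$ related groups, such as the arms of a trial.
Individuals may then be treated as exchangeable inside a group but not across
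groups. A Bayesian nonparametric model for such \emph{partially exchangeable}
data needs $d$ dependent random survival functions, together with a usable
description of their posterior under censoring.

For one group, the classical choice is the \emph{neutral to the right} (NTR)
prior of \cite{doksum}. Its posterior was studied in
\cite{doksum,ferguson} and, with censoring, in \cite{fergphadia,hjort,kim}.
A considerably streamlined derivation, based on the calculus of Poisson
processes, was given by James \cite{james02,james06}. Dependent NTR priors were
introduced for two groups by Epifani and Lijoi \cite{epilijoi} and for $d$
groups by Riva Palacio and Leisen \cite{RL}. They have since been applied to
regression \cite{RLG} and to restricted mean survival times \cite{RLL}. In
\cite{bruck} they are embedded in a larger class, whose posterior is studied
through the conditional laws of min-infinitely divisible sequences.

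In the model of \cite{RL}, a survival time $Y$ from group $i$ satisfies
\[
\PP[Y>t\mid\bmu]=e^{-\mu_i(0,t]},
\]
where $\bmu=(\mu_1,\dots,\mu_d)$ is a \emph{vector of completely random
measures} (VCRM). The main result, \cite[Theorem 1]{RL}, says that the posterior
of $\bmu$ is the law of a VCRM with a tilted intensity plus independent jumps at
the uncensored times. The proof there conditions on $\epsilon$-neighbourhoods of
the data, expands a $d$-fold binomial sum to first order, and lets
$\epsilon\to0$. The shortest alternative we know of is to carry the method of
\cite[Section 7]{james02} and \cite{james06} over to vector-valued jumps. One
represents $\bmu$ by a Poisson process and writes the sampling model in terms of
the atoms of the hazard measure. One then applies an exponential change of
measure and an $n$-fold Palm formula indexed by partitions
\cite[Lemmas 2.1 and 2.2]{james02}.

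In this paper we show that none of these steps is needed. The probability
$e^{-\mu_i(0,t]}$ already has the form $e^{-\bmu(f)}$, so the Laplace functional
that defines $\bmu$ gives its joint law with $Y$ as an explicit function of $t$.
We differentiate this function and iterate over the observations. Apart from
one-variable calculus, the argument uses only the uniqueness theorems for
measures and for Laplace transforms. The dimension plays no role.

Several ingredients have a history. Updating one observation at a time, and the
fact that a censored observation acts as an exponential weight, go back to
\cite{doksum,ferguson,fergphadia}. Conditioning by differentiating a Laplace
functional is a standard device for Palm distributions
\cite[Section 12.1]{DVJ}. James proves his Palm formula by an induction on
Laplace functionals, with a reference measure of the same form as ours
\cite[equation (16) and Proposition 2.1]{james02}. Our final formula
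\eqref{ratio} is, for test functions with one step, the one reached in
\cite{RL}. What we add is the pair of identities in Lemma~\ref{lem}, which let
the induction run directly on the censored survival data.

Section 2 fixes the notation for VCRMs. Section 3 states the posterior
characterization and two consequences, and Section 4 works out a small example.
The proofs are in the appendix.

\section{Preliminaries}

\subsection{Vectors of completely random measures}
Let $\mathbb{S}=[0,\infty)^d\setminus\{\bm 0\}$. We consider measures on
$\mathbb{S}\times(0,\infty)$ of the form
\begin{equation}\label{nu}
\nu(\dd\bs,\dd x)=\rho_x(\dd\bs)\,\alpha(\dd x),
\end{equation}
where $\rho$ is a kernel and $\alpha$ is non-atomic. We assume that
$\alpha(0,t]$ and $\int_{\mathbb{S}\times(0,t]}\min\{1,\|\bs\|\}\,\dd\nu$ are
finite for all $t<\infty$. On the $\alpha$-null set where
$\int\min\{1,\|\bs\|\}\rho_x(\dd\bs)=\infty$ we set $\rho_x=0$, which does not
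change $\nu$.

\begin{midef}[see \cite{kingman,RL}]
A vector $\bmu=(\mu_1,\dots,\mu_d)$ of random measures on $(0,\infty)$ is a VCRM
with L\'evy intensity $\nu$ if its values on disjoint sets are independent and
\[
\E\big[e^{-\langle\bm\lambda,\bmu(B)\rangle}\big]
=\exp\Big\{-\int_{\mathbb{S}\times B}
\big(1-e^{-\langle\bm\lambda,\bs\rangle}\big)\,\nu(\dd\bs,\dd x)\Big\}
\]
for all bounded Borel sets $B$ and all $\bm\lambda\in[0,\infty)^d$.
\end{midef}

Let $\cF$ be the set of finite sums $f=\sum_l\bm\lambda_l\one_{(a_l,b_l]}$ with
$\bm\lambda_l\in[0,\infty)^d$ and $0\le a_l\le b_l<\infty$, and put
$\bmu(f)=\sum_i\int f_i\,\dd\mu_i$. The intervals can always be taken disjoint,
so the definition gives the \emph{Laplace functional}
\begin{equation}\label{lap}
\E\big[e^{-\bmu(f)}\big]
=\exp\Big\{-\int\big(1-e^{-\langle f(x),\bs\rangle}\big)\,
\nu(\dd\bs,\dd x)\Big\},\qquad f\in\cF .
\end{equation}
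By uniqueness of multivariate Laplace transforms, the law of any vector of
boundedly finite random measures is determined by its Laplace functional at the
countably many $f\in\cF$ with rational $\bm\lambda_l,a_l,b_l$.

\subsection{Differentiable intensities}\label{diff}
In \cite[Theorem 1]{RL} the intensity is $\nu(\bs,\dd x)\dd\bs$, and
$\eta_t(\bs)=\nu(\bs,(0,t])$ is assumed to have a derivative $\eta'_t(\bs)$ at
every $t>0$. This is a special case of \eqref{nu}. Indeed, the derivative of a
monotone function is integrable on compact intervals, and a function that is
differentiable at every point of a compact interval, with integrable derivative,
is the integral of that derivative \cite[Theorem 7.21]{rudin}. Hence
$\nu(\bs,\dd x)=\eta'_x(\bs)\dd x$, and we may take
\begin{equation}\label{special}
\alpha(\dd x)=\dd x,\qquad \rho_x(\dd\bs)=\eta'_x(\bs)\,\dd\bs .
\end{equation}

\section{Main results}

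Let $\bmu$ be a VCRM with intensity \eqref{nu}. As usual for NTR priors, we
assume $\mu_i(0,\infty)=\infty$ almost surely, so that survival times are
finite. We list the individuals of all groups as $a=1,\dots,n$ and write
$g_a\in\{1,\dots,d\}$ for the group of individual $a$. The model is
\begin{equation}\label{model}
\PP[Y_1>t_1,\dots,Y_n>t_n\mid\bmu]=\prod_{a=1}^n e^{-\mu_{g_a}(0,t_a]} .
\end{equation}
Given censoring times $c_a\in(0,\infty]$, we observe $T_a=\min\{Y_a,c_a\}$ and
$\Delta_a=\one\{Y_a\le c_a\}$. The record $(T_a,\Delta_a)$ is \emph{exact} if
$\Delta_a=1$ and \emph{censored} otherwise. The data
$\bD=\bD_n=((T_a,\Delta_a))_{a\le n}$ lie in
$\mathbb{D}_n=((0,\infty)\times\{0,1\})^n$.

For $D\in\mathbb{D}_n$, let $\cE=\cE(D)$ be the set of distinct exact times. Let
$q_i(x)$ count the exact records of group $i$ at time $x$. Let $r_i(x)$ count
the members of group $i$ known to survive beyond $x$, namely those with $T_a>x$
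or $(T_a,\Delta_a)=(x,0)$. The data enter through the weight
\[
w_D(\bs,x)=\prod_{i=1}^d e^{-r_i(x)s_i}\,(1-e^{-s_i})^{q_i(x)} .
\]
For $f\in\cF$ we put $v(\bs,x)=e^{-\langle f(x),\bs\rangle}w_D(\bs,x)$ and define
\begin{equation}\label{L}
L_D(f)=\exp\Big\{-\int(1-v)\,\dd\nu\Big\}\,
\prod_{y\in\cE}\int v(\bs,y)\,\rho_y(\dd\bs).
\end{equation}
All these integrals are finite. Indeed, on the $\alpha$-null set $\cE$ we have
$v\le\min\{1,\|\bs\|\}$. Off $\cE$, the function $1-v$ is at most a constant
times $\min\{1,\|\bs\|\}$ and vanishes for large $x$. By Tonelli's theorem,
$L_D(f)$ is measurable in $D$. The next result says that it describes the joint
law of $\bmu$ and the data.

\begin{prop}\label{prop}
There is a $\sigma$-finite measure $M_n$ on $\mathbb{D}_n$, depending only on
$\alpha$ and the censoring times, such that
\begin{equation}\label{joint}
\E\big[e^{-\bmu(f)}\,\one\{\bD_n\in A\}\big]=\int_A L_D(f)\,M_n(\dd D)
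\end{equation}
for every $f\in\cF$ and every Borel set $A\subset\mathbb{D}_n$.
\end{prop}

The proof is in Appendix \ref{A1}. We state the posterior in the notation of
\cite{RL}. Let $T_{(1)}<\dots<T_{(k)}$ be the distinct observed times, with
$T_{(0)}=0$ and $T_{(k+1)}=\infty$, and let $\mathcal J=\{j:T_{(j)}\in\cE\}$.
Let $n^e_{i,j}$ and $n^c_{i,j}$ count the exact and the censored records of
group $i$ at $T_{(j)}$. Put $\bar n^e_{i,j}=\sum_{l=j}^k n^e_{i,l}$ and
$\bar n^c_{i,j}=\sum_{l=j}^k n^c_{i,l}$, and let $\bar{\bm n}^e_j$ and
$\bar{\bm n}^c_j$ be the corresponding vectors indexed by $i$. Then
\begin{equation}\label{dict}
w_D(\bs,x)=
\begin{cases}
e^{-\langle\bar{\bm n}^c_j+\bar{\bm n}^e_j,\,\bs\rangle},
 & T_{(j-1)}<x<T_{(j)},\\[1ex]
\prod_{i=1}^d e^{-(\bar n^c_{i,j}+\bar n^e_{i,j+1})s_i}(1-e^{-s_i})^{n^e_{i,j}},
 & x=T_{(j)}.
\end{cases}
\end{equation}

\begin{teo}\label{main}
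Let $\bmu$ be a VCRM with intensity \eqref{nu}. Under the model \eqref{model},
the posterior distribution of $\bmu$ given $\bD$ is almost surely the law of
\[
\bmu^\star+\sum_{j\in\mathcal J}\bm J_j\,\delta_{T_{(j)}},
\]
where:
\begin{enumerate}[i)]
\item $\bmu^\star$ is a VCRM whose intensity, for $x\in(T_{(j-1)},T_{(j)})$ and
$j=1,\dots,k+1$, is
\[
\nu^\star(\dd\bs,\dd x)
=e^{-\langle\bar{\bm n}^c_j+\bar{\bm n}^e_j,\,\bs\rangle}\,\nu(\dd\bs,\dd x);
\]
\item the vectors $\bm J_j=(J_{1,j},\dots,J_{d,j})$, $j\in\mathcal J$, are
independent, with
\[
\PP[\bm J_j\in\dd\bs]\ \propto\
\prod_{i=1}^d\Big\{e^{-(\bar n^c_{i,j}+\bar n^e_{i,j+1})s_i}
(1-e^{-s_i})^{n^e_{i,j}}\Big\}\,\rho_{T_{(j)}}(\dd\bs),
\]
and the normalizing constants are finite and almost surely positive;
\item $\bmu^\star$ is independent of $(\bm J_j)_{j\in\mathcal J}$.
\end{enumerate}
\end{teo}

The proof is in Appendix \ref{A2}. Positivity in ii) shows that exact times
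almost surely avoid the null set on which we reset $\rho_x$ to zero. With the
choice \eqref{special}, Theorem \ref{main} is therefore \cite[Theorem 1]{RL}.
The hypothesis made there that the entries of $\bmu$ are not independent is not
needed, and neither is a density in $\bs$ or differentiability in time.

The two quantities needed for inference are values of $L_D$. Let
$\be_1,\dots,\be_d$ be the standard basis of $\mathbb{R}^d$. The first corollary
is formula \eqref{ratio} of the appendix at one particular $f$.

\begin{cor}
The posterior mean of $S(\bm t)=e^{-\mu_1(0,t_1]-\dots-\mu_d(0,t_d]}$ is
\[
\E[S(\bm t)\mid\bD]
=L_{\bD}\Big(\sum_{i=1}^d\be_i\one_{(0,t_i]}\Big)\Big/L_{\bD}(0).
\]
\end{cor}

The second is the case $f=0$ of Proposition \ref{prop}, since $M_n$ does not
involve $\rho$.

\begin{cor}\label{lik}
For fixed $\alpha$, the likelihood of the kernel $\rho$ is $L_{\bD}(0)$. If
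$\rho_x=\rho$ for all $x$ and
$\psi(\bm\lambda)=\int(1-e^{-\langle\bm\lambda,\bs\rangle})\rho(\dd\bs)$, then
\[
L_{\bD}(0)=\exp\Big\{-\sum_{j=1}^k\alpha(T_{(j-1)},T_{(j)}]\,
\psi(\bar{\bm n}^c_j+\bar{\bm n}^e_j)\Big\}
\prod_{j\in\mathcal J}\int w_{\bD}(\bs,T_{(j)})\,\rho(\dd\bs).
\]
\end{cor}

\begin{remark}
Theorem \ref{main} also holds for random censoring times independent of
$(\bmu,Y_1,\dots,Y_n)$. Apply it conditionally on those times. The resulting law
depends on $\bD$ alone, so it is also the conditional law given $\bD$.
\end{remark}

\section{Applications}

We illustrate how ties are handled. Take $d=2$, $\alpha(\dd x)=\dd x$ and
$\rho_x=\rho$, with one uncensored time $x$ from the first group and one
uncensored time $y$ from the second. The measure built in Appendix \ref{A1} is
$M_2(\dd x,\dd y)=\dd x\,[\dd y+\delta_x(\dd y)]$. Write $\psi_1=\psi(1,0)$,
$\psi_2=\psi(0,1)$ and $\psi_{12}=\psi(1,1)$. Corollary \ref{lik} gives the
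density
\[
L_D(0)=
\begin{cases}
(\psi_{12}-\psi_2)\,\psi_2\,e^{-\psi_{12}x-\psi_2(y-x)}, & x<y,\\
(\psi_{12}-\psi_1)\,\psi_1\,e^{-\psi_{12}y-\psi_1(x-y)}, & y<x,\\
(\psi_1+\psi_2-\psi_{12})\,e^{-\psi_{12}x}, & x=y,
\end{cases}
\]
which is that of the bivariate exponential law of Marshall and Olkin \cite{MO}.
A tie has probability $(\psi_1+\psi_2-\psi_{12})/\psi_{12}$. Given a tie, the
posterior jump has law
\[
\frac{(1-e^{-s_1})(1-e^{-s_2})\,\rho(\dd\bs)}{\psi_1+\psi_2-\psi_{12}} .
\]
In the working example of \cite{RL}, where
$\rho(\dd\bs)\propto(s_1+s_2)^{-\sigma-2}\dd\bs$ with $0<\sigma<1$, we have
$\psi_1=\psi_2=\psi_{12}/(1+\sigma)$, so a tie has probability
$(1-\sigma)/(1+\sigma)$. If instead $\mu_1$ and $\mu_2$ are independent, then
$\psi_{12}=\psi_1+\psi_2$. The jump law at a tie is then undefined, but ties have
probability zero. This is why Theorem \ref{main} needs no dependence assumption.

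\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Proposition \ref{prop}}\label{A1}
We add one individual, from group $i$, to a data set $D$. Write
$D\oplus(t,\Delta)$ for $D$ with the new record appended, and set
\[
f_t=f+\be_i\one_{(0,t]}\in\cF,\qquad
\alpha_D=\alpha+\sum_{y\in\cE(D)}\delta_y .
\]

\begin{lem}\label{lem}
For every $D$, every $f\in\cF$ and $0<t<\infty$,
\[
\text{\rm(a)}\quad L_D(f_t)=L_{D\oplus(t,0)}(f),
\qquad\quad
\text{\rm(b)}\quad L_D(f)-L_D(f_t)
=\int_{(0,t]}L_{D\oplus(x,1)}(f)\,\alpha_D(\dd x).
\]
\end{lem}

\begin{proof}
Passing from $f$ to $f_t$ and appending $(t,0)$ have the same effect in
\eqref{L}: the set $\cE$ is unchanged, and $v(\bs,x)$ is multiplied by
$e^{-s_i}$ for $x\le t$. This proves (a).

For (b), let $h(x)=\int(1-e^{-s_i})\,v(\bs,x)\,\rho_x(\dd\bs)$. Multiplying $v$
by $e^{-s_i}$ amounts to subtracting $(1-e^{-s_i})v$. So \eqref{L} reads
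$L_D(f_t)=P(t)\prod_{y\in\cE}Q_y(t)$, where
\[
P(t)=P(0)\exp\Big\{-\int_{(0,t]}h\,\dd\alpha\Big\},\qquad
Q_y(t)=Q_y(0)-h(y)\one\{y\le t\},
\]
and $P(0)$, $Q_y(0)$ are the factors of $L_D(f)$. The function $P$ is
continuous, with $-\dd P=hP\,\dd\alpha$. Between points of $\cE$ only $P$ varies.
At $y\in\cE$ only $Q_y$ jumps, and it falls by $h(y)$. The product rule
therefore gives
\[
L_D(f)-L_D(f_t)=\int_{(0,t]}
h(x)\,P(x)\prod_{y\in\cE\setminus\{x\}}Q_y(x)\ \alpha_D(\dd x).
\]
It remains to recognize the integrand. By (a),
$L_{D\oplus(x,0)}(f)=P(x)\prod_{y\in\cE}Q_y(x)$. Changing the new record from
$(x,0)$ to $(x,1)$ alters the weight only at time $x$. As $\alpha(\{x\})=0$,
this preserves $P(x)$ and the $Q_y(x)$ with $y\ne x$. The time $x$ is now exact,
and its factor in \eqref{L} is $h(x)$. Hence the integrand is
$L_{D\oplus(x,1)}(f)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
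We use induction on $n$. For $n=0$, take $M_0$ to be the unit mass at the empty
data set; then \eqref{joint} is \eqref{lap}.

Assume \eqref{joint} for $n$, and let the next individual have group $i$,
survival time $Y$ and censoring time $c$. Let $K(D,\cdot)$ give mass
$\alpha_D(\dd x)$ to the records $(x,1)$ with $x\le c$ and, if $c<\infty$, unit
mass to $(c,0)$. Define the $\sigma$-finite measure
$M_{n+1}(\dd D,\dd z)=M_n(\dd D)\,K(D,\dd z)$.

By \eqref{model}, $\PP[Y>t\mid\bmu,\bD_n]=e^{-\mu_i(0,t]}$. So for
$0\le t<\infty$ the induction hypothesis, applied to $f_t$, gives
\[
\E\big[e^{-\bmu(f)}\one\{\bD_n\in A,\ Y>t\}\big]
=\E\big[e^{-\bmu(f_t)}\one\{\bD_n\in A\}\big]
=\int_A L_D(f_t)\,M_n(\dd D).
\]
If $c<\infty$, take $t=c$ and use Lemma \ref{lem}(a). This proves \eqref{joint}
for $n+1$ on the sets $A\times\{(c,0)\}$. Next subtract the display at a finite
$t\le c$ from the display at $t=0$ and use Lemma \ref{lem}(b). This proves it on
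the sets $A\times((0,t]\times\{1\})$. The sets of these two kinds form a
$\pi$-system. It generates the Borel subsets of its union, on which both sides
of \eqref{joint} are concentrated, and countably many of its members cover that
union. Both sides are measures that are finite and equal on this $\pi$-system,
so they coincide.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{A2}
Taking $f=0$ in \eqref{joint} shows that $\bD$ has density $L_D(0)$ with respect
to $M_n$. Thus $L_{\bD}(0)>0$ almost surely. By \eqref{dict}, the normalizing
constants in ii) are among the finite factors of $L_{\bD}(0)$, so they are
positive too. For general $f\in\cF$, \eqref{joint} and \eqref{L} now give, almost
surely,
\begin{equation}\label{ratio}
\begin{split}
\E\big[e^{-\bmu(f)}\mid\bD\big]=\frac{L_{\bD}(f)}{L_{\bD}(0)}
&=\exp\Big\{-\int\big(1-e^{-\langle f(x),\bs\rangle}\big)\,
w_{\bD}(\bs,x)\,\nu(\dd\bs,\dd x)\Big\}\\
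&\quad\times\prod_{y\in\cE}
\frac{\int e^{-\langle f(y),\bs\rangle}\,w_{\bD}(\bs,y)\,\rho_y(\dd\bs)}
{\int w_{\bD}(\bs,y)\,\rho_y(\dd\bs)} .
\end{split}
\end{equation}
By \eqref{lap} and \eqref{dict}, the exponential is the Laplace functional of
$\bmu^\star$, and the factor with $y=T_{(j)}$ is that of
$\bm J_j\delta_{T_{(j)}}$. Their product is the Laplace functional of the sum of
independent terms with these laws. Outside a single null set, \eqref{ratio}
holds for all $f$ with rational coefficients and endpoints, and these $f$
determine the conditional law of $\bmu$. This proves i), ii) and iii). \qed

\end{document}
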